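# Bits per Switch: A Data-Rate Theorem for Bounded-Input Stabilization of Switched Linear Systems with Unknown Switching Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits per switch a controller needs to stabilize a continuous-time switched linear system whose state and mode it does not observe. Stabilization means a fixed, exponentially decaying bound on both the state and the input. The transmission schedule may depend on the symbols already sent. We characterize a number $\rho^*\in[0,\infty]$ with two properties. For every $\rho>\rho^*$, a single coder–controller stabilizes the system under all switching signals, using $\rho$ bits per switch plus a constant rate. Conversely, if $(t+1)/\tau$ switches are allowed before time $t$, the minimal data rate multiplied by $\tau$ is asymptotically at least $\rho^*$ as $\tau\to0$, even when $\tau$ is known. The number $\rho^*$ is either $0$ or at least $2$. For two modes, it is an explicit function of a robustness margin. It vanishes exactly when the system has a mode-independent control Lyapunov function. This condition is also necessary and sufficient for uniform stabilization at a finite data rate under arbitrary switching, with or without an input bound.

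## I. Introduction

For a linear time-invariant plant, the smallest data rate that allows stabilization is determined by the unstable eigenvalues [14]. Results of this kind exist for switched and Markov jump linear systems when the mode is available at the receiving end [2], [11]. In many networked applications, however, the mode has to travel through the same channel as the state.

This harder problem was studied by Liberzon [10] and by Yang and Liberzon [17], who gave sufficient conditions for slow enough switching. Berger and Jungers [1] then showed that the system $\dot x=\pm u$ cannot be stabilized at any finite data rate under arbitrary switching. They also showed that, under a stabilizability assumption, a positive average dwell time $\tau$ restores a finite rate. With a common control Lyapunov function (CLF), their rate is $O(1/\tau)$. They raised the question of the smallest possible rate. Their example also leaves open which systems need a restriction on the switching at all.

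Our contribution is threefold. First, we prove a data-rate theorem for fast switching, under a fixed exponential bound on the state and the input. The relevant invariant is a number $\rho^*$ of *bits per switch*. It is approached by a coder–controller with an adaptive schedule that needs no dwell time. It cannot be beaten by one that is tuned to a known budget of switches.

Secondly, we evaluate $\rho^*$. It never lies strictly between $0$ and $2$, whatever the dimension and the number of modes. We express it exactly through a robustness margin for two modes, and bound it on both sides by that margin in general. The example of [1] costs exactly two bits per switch.

Thirdly, we identify all systems that can be uniformly stabilized at a finite rate under arbitrary switching. They are those that have a mode-independent CLF, so that the mode need not be observed at all. For every other system, the order $1/\tau$ is necessary under a fixed bound on the state and the input, even with an absolute dwell time $\tau$.

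Section II formulates the problem and Section III states the results. The coder–controller is described in Section IV, the lower bounds are proved in Section V, and $\rho^*$ is evaluated in Section VI. Section VII contains examples.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $B(x,r)$ is a closed ball. $\Delta$ is the set of probability vectors on $\Sigma=\{1,\dots,N\}$. For $w\in\Delta$ and $F\subseteq\Sigma$, we write $w(F)=\sum_{i\in F}w_i$.

## II. Problem formulation

### A. Switched linear systems

Consider
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad \|x(0)\|\le1, \tag{1}$$
with $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^c$ and $N\ge2$ modes. A *signal* $\sigma:[0,\infty)\to\Sigma$ is right-continuous and has finitely many switches in each bounded interval. Let $N_\sigma(t)$ be the number of switches in $(0,t)$, and let $\Lambda=\max_i\|A_i\|$.

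We use two classes of signals:

- $\mathcal A_\tau$ consists of the signals with $N_\sigma(t)\le(t+1)/\tau$ for all $t$.
- $\mathcal D_\tau$ consists of the signals whose switches are at least $\tau$ apart.

The usual class with average dwell time $\tau$ and chatter bound $N_0\in[1,1/\tau]$ (see [7]) contains $\mathcal D_\tau$ and is contained in $\mathcal A_\tau$.

### B. Coder–controller

The coder sends symbols $e_k\in\mathcal E_k$ at times $0\le T_0<T_1<\cdots$ over a noiseless channel without delay. The rules are as follows.

- The time $T_k$, possibly infinite, and the finite alphabet $\mathcal E_k$, with $|\mathcal E_k|\ge2$, are determined by $e_0,\dots,e_{k-1}$.
- The symbol $e_k$ is determined by $x(0)$ and $\sigma|_{[0,T_k]}$. It may therefore depend on the whole past of the state.
- The input on $[T_{k-1},T_k)$, where $T_{-1}=0$, is a locally integrable function determined by $e_0,\dots,e_{k-1}$.

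The controller knows each $T_k$ in advance, so timing carries no information. The number of bits sent before time $t$ is
$$b(t)=\sum_{T_k<t}\log_2|\mathcal E_k| .$$
The model of [1] is covered by fixing the times and alphabets in advance. Alphabets that depend on earlier symbols are used in [15].

A coder–controller *$(C,\lambda)$-stabilizes* the system on a class $\mathcal S$ of signals, where $C,\lambda>0$, if
$$\|x(t)\|+\|u(t)\|\le Ce^{-\lambda t} \tag{2}$$
for all $t\ge0$, all $\|x(0)\|\le1$ and all $\sigma\in\mathcal S$. The *minimal data rate* $R(\mathcal S;C,\lambda)\in[0,\infty]$ is the infimum of the numbers $R$ for which this can be done with $b(t)\le R\,(t+1)$ for all such $t$, $x(0)$ and $\sigma$.

### C. Control Lyapunov functions

A *body* is a compact set $S\subseteq\mathbb R^d$ with $0$ in its interior. Given $y\in S$ and $\|p\|=1$, we call $(y,p)$ a *proximal pair* if $y$ is a nearest point of $S$ to $y+sp$ for some $s>0$. Equivalently,
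$$p^\top(z-y)\le\|z-y\|^2/(2s)\qquad\forall z\in S. \tag{3}$$
Let $\mathcal N(S)$ be the closure of the set of proximal pairs. It is compact. If $S$ is convex, it consists of the boundary points with their outer unit normals.

For $w\in\Delta$, put $A(w)=\sum_iw_iA_i$ and $B(w)=\sum_iw_iB_i$. For a pair $(y,p)$, define
$$\ell_i(u)=p^\top(A_iy+B_iu),\qquad Q(y,p)=\{w\in\Delta:\ B(w)^\top p=0,\ p^\top A(w)y\ge0\}.$$
Thus $Q(y,p)$ is the set of mixtures of modes for which no input gives a velocity pointing strictly inward. By linear programming duality, for every polytope $W\subseteq\Delta$,
$$Q(y,p)\cap W=\emptyset\iff\exists u\ \ \forall w\in W:\ \textstyle\sum_iw_i\ell_i(u)<0. \tag{4}$$

We say that $W\subseteq\Delta$ *admits a CLF* if there is a convex body $S$ with $Q(y,p)\cap W=\emptyset$ for all $(y,p)\in\mathcal N(S)$. The CLF is the gauge function of $S$. Let
$$\Delta_\eta=\{w\in\Delta:\max_iw_i\ge1-\eta\}.$$
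A CLF for the vertex set $\Delta_0$ is a *common CLF*: the input may depend on the mode. A CLF for $\Delta$ is a *mode-independent CLF*: by (4), one input serves all modes. The *margin* of the system is
$$\eta^*=\sup\{\eta\in[0,1]:\Delta_\eta\text{ admits a CLF}\},$$
with $\sup\emptyset=0$. It measures how much each mode may be contaminated by the others.

### D. The price of a switch

A *protocol* is a coder–controller with the following properties. Its symbols depend on $\sigma$ only, and it can produce only finitely many symbol sequences. Its inputs are bounded. It stops at a finite time $\delta>0$, which is determined by the symbols and is later than the last transmission.

Fix $(y,p)$. For a run of a protocol, let $b$ be the number of bits sent, let $n$ be the number of switches in $(0,\delta)$, and let
$$I=\int_0^\delta\ell_{\sigma(t)}(u(t))\,\mathrm dt$$
be the outward displacement with the state frozen at $y$. The protocol *has price* $\rho\ge0$ at $(y,p)$ if
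$$\sup_\sigma\,(I+b-\rho n)<0. \tag{5}$$
*Stretching* a protocol by $\theta>0$, that is, multiplying all its times by $\theta$, multiplies $I$ by $\theta$. The unit in which $I$ is compared with bits is therefore immaterial.

Let $\pi(y,p)\in[0,\infty]$ be the infimum of the prices of protocols at $(y,p)$, and define
$$\rho^*=\inf_{S\text{ body}}\ \sup_{(y,p)\in\mathcal N(S)}\pi(y,p). \tag{6}$$

## III. Main results

### A. The data-rate theorem

**Theorem 1.** *Consider system (1).*

*(a) For every $\rho>\rho^*$, there are $C,\lambda,K>0$ and a coder–controller that $(C,\lambda)$-stabilizes the system on the class of all signals, with*
$$b(t)\le\rho N_\sigma(t)+K(t+1)\qquad\forall t\ge0. \tag{7}$$
*It also ensures $\|x(t)\|\le g(\|x(0)\|)e^{-\lambda t/2}$ for a class-$\mathcal K$ function $g$.*

*(b) For all $C,\lambda>0$,*
$$\liminf_{\tau\to0}\ \tau R(\mathcal A_\tau;C,\lambda)\ge\rho^*.$$

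Inequality (7) gives $R(\mathcal A_\tau;C,\lambda)\le\rho/\tau+K$. Hence (a) fails for every $\rho<\rho^*$, and
$$\inf_{C,\lambda}\liminf_{\tau\to0}\tau R(\mathcal A_\tau;C,\lambda)=\inf_{C,\lambda}\limsup_{\tau\to0}\tau R(\mathcal A_\tau;C,\lambda)=\rho^*.$$

### B. Nothing or at least two bits

**Theorem 2.** *Consider system (1), and let $\bar\eta=\min\{\eta^*,1/2\}$ and $1/0=\infty$.*

*(a) If there is a mode-independent CLF, then $\rho^*=0$.*

*(b) Otherwise,*
$$2\le\frac1{2\bar\eta(1-\bar\eta)}\le\rho^*\le\frac1{\eta^*}+\log_2(N-1),$$
*and if moreover $N=2$, then*
$$\rho^*=\frac1{2\eta^*(1-\eta^*)}.$$

*(c) The following are equivalent: $\rho^*<\infty$; there is a common CLF; some causal control law, with no data-rate constraint, satisfies (2) for all signals and some $C,\lambda$.*

Here a law is *causal* if $u|_{[0,t)}$ is determined by $x(0)$ and $\sigma|_{[0,t)}$, for every $t$. The constant $2$ has a simple origin. A one-bit message about the mode can be made worthless by randomizing the mode again, and this requires an actual switch at most half of the time.

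### C. When a dwell time is necessary

**Theorem 3.** *(a) Suppose that there is a mode-independent CLF. Then the stability conclusions of Theorem 1(a) are achieved for all signals by a coder–controller that samples the state periodically, uses a fixed alphabet, and never observes the mode.*

*(b) Suppose that there is no mode-independent CLF. Then:*

1. *For all $C,\lambda>0$, $\liminf_{\tau\to0}\tau R(\mathcal D_\tau;C,\lambda)>0$.*
2. *No coder–controller with $\sup_{x(0),\sigma}b(t)<\infty$ for each $t$ makes $x(t)\to0$ uniformly over $\|x(0)\|\le1$ and all signals. This statement requires no bound on the input.*

Every finite-rate coder–controller in the sense of [1] satisfies the condition on $b(t)$ in item 2. Theorem 3 thus turns the counterexample of [1] into a necessary and sufficient condition.

### D. Comparison with other works

The rates in [1], [10], [17] are sufficient ones, and each scheme relies on a dwell-time or average dwell-time condition. Wakaiki and Yamamoto [16] observed that mode samples can be wrong almost all the time when the dwell time equals the sampling period. Lower bounds are known for related problems, such as state estimation [13] and discrete-time plants with uncertain parameters [12]. We know of no earlier matching upper and lower bounds for the problem of [1].

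Convex CLFs for uncertain linear systems go back to Blanchini [4]. The minimax argument behind (4) appears in his comparison of gain scheduling with robust feedback [5]. Mode-dependent and mode-independent feedback without a channel are studied in [6], [18].

Our proofs borrow three further ideas. Aiming at the nearest point of a set made of trajectories is due to Krasovskii and Subbotin [9]. Adjusting the relative weight of two objectives during play follows Blackwell [3]. Tracking the posterior law of a hidden variable is familiar from repeated games [19].

## IV. Description of the coder–controller

This section proves Theorems 1(a) and 3(a). The scheme keeps a rescaled state within distance $\varepsilon$ of a body. It runs its protocols faster as the state approaches that distance. Only switches can keep the state there, and they pay for the extra bits.

### A. Parameters definition

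Let $\rho>\rho^*$. Choose a body $S$ with $\pi<\rho$ on $\mathcal N(S)$, and $r_0>0$ with $B(0,r_0)\subseteq S$.

For a given protocol, $I$ is continuous in $(y,p)$, uniformly in $\sigma$. By compactness of $\mathcal N(S)$, there are protocols $P_1,\dots,P_J$ and $s>0$ such that, at each pair of $\mathcal N(S)$, one of them satisfies $I+b-\rho n\le-s$ for all signals.

Let $\beta=\log_2(3J+3)$. Replace each $P_j$ by many consecutive runs of itself, preceded by a short pause with zero input and no transmission. At each pair of $\mathcal N(S)$, one of the new protocols then satisfies
$$I+b+\beta\le\rho n-2\qquad\text{for all signals.} \tag{8}$$
Let $P_0$ be the protocol that applies zero input for one time unit and sends nothing.

Take a small $\varepsilon\in(0,1)$ and set $z=r_0e^{\varepsilon t}x$ and $v=r_0e^{\varepsilon t}u$. Then
$$\dot z=A_\sigma z+\varepsilon z+B_\sigma v,\qquad z(0)\in S.$$
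Define the *gap* $G=\varepsilon-\operatorname{dist}(z,S)$. When $G>0$, define the *level* $k\in\{0,1,\dots\}$ and the *time scale* $\theta$ by
$$(1+\varepsilon)^{-k-1}<G/\varepsilon\le(1+\varepsilon)^{-k},\qquad\theta=\varepsilon^3(1+\varepsilon)^{-k}.$$
It follows that
$$\varepsilon^2G\le\theta<(1+\varepsilon)\varepsilon^2G,\qquad\theta\le\varepsilon^3. \tag{9}$$
The initial level is $0$.

### B. Coder implementation

Time is divided into blocks. At the start of each block, the coder proceeds as follows.

1. If $\operatorname{dist}(z,S)<\varepsilon/2$, it sets $j=0$, and the block is *idle*.
2. Otherwise the block is *active*. The coder picks a point $y\in S$ nearest to $z$, sets $p=(z-y)/\|z-y\|$, and picks $j\ge1$ such that $P_j$ satisfies (8) at $(y,p)$.
3. It sends one symbol of $\beta$ bits. This symbol encodes $j$ and the change of level since the previous block, which will be shown to lie in $\{-1,0,1\}$.
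4. It runs the coder of $P_j$ stretched by $\theta$. The block ends when this protocol stops.

### C. Controller implementation

The controller decodes $j$ and updates $k$ and $\theta$. It runs the controller of $P_j$ stretched by $\theta$, obtains an input $v(t)$, and applies $u(t)=r_0^{-1}e^{-\varepsilon t}v(t)$.

### D. Proof of the correctness of the coder–controller

*Proof of Theorem 1(a).* The constants in $O(\cdot)$ depend on the system, on $S$ and on the protocols, but not on $\varepsilon$ or $\sigma$. A superscript $+$ denotes a value at the end of a block.

*Part 1 (one block).* Consider a block that starts with $G>0$. Its duration is $O(\theta)$, so $z$ moves by $O(\theta)=O(\varepsilon^2G)$. The gap is therefore multiplied by $1+O(\varepsilon^2)$ throughout the block. For small $\varepsilon$, it stays positive and the level changes by at most one.

Suppose that the block is active, and let $\zeta=z^+-z$. Let $I,b,n$ refer to the run of $P_j$ on the signal in the block, rescaled in time by $1/\theta$. The state stays within $O(\varepsilon)$ of $y$, so
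$$p^\top\zeta=\theta\,(I+O(\varepsilon)).$$
Moreover,
$$\operatorname{dist}(z^+,S)\le\|z-y+\zeta\|\le\|z-y\|+p^\top\zeta+\frac{\|\zeta\|^2}{2\|z-y\|}.$$
Since $\|z-y\|\ge\varepsilon/2$ and $\theta\le\varepsilon^3$, the last term is $O(\varepsilon^2\theta)$. Hence
$$G^+\ge G-\theta\,(I+O(\varepsilon)). \tag{10}$$

Introduce the potential $\Phi=\varepsilon^{-2}\ln(\varepsilon/G)$, which is nonnegative and initially zero. By (9), $\theta/G=\varepsilon^2(1+O(\varepsilon))$. Since $I=O(1)$, inequality (10) gives $\Phi^+-\Phi\le I+O(\varepsilon)$. Fix $\varepsilon$ so small that this error is at most $1$. By (8), every active block satisfies
$$\Phi^+-\Phi+(b+\beta)+1\le\rho n. \tag{11}$$
An idle block satisfies $\Phi^+-\Phi+\beta+1=O(1)$, and it lasts $\theta\ge\varepsilon^3/2$.

*Part 2 (number of bits).* Sum these inequalities over the first $m$ blocks, assuming that they end by time $t$. At most $2t/\varepsilon^3$ of them are idle. Therefore
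$$m+(\text{bits sent in these blocks})\le\rho N_\sigma(t)+O(t/\varepsilon^3).$$
In particular, blocks do not accumulate in finite time. The block in progress at time $t$ adds $O(1)$ bits, which proves (7).

*Part 3 (stability).* The gap is always positive, so $z$ is bounded. The input $v$ is bounded too. This gives (2) with $\lambda=\varepsilon$ and some $C\ge1$.

Let $a=\|x(0)\|\in(0,1]$ and $t_a=\ln(1/a)/(\Lambda+\lambda)$. With zero input, $\|z(t)\|\le r_0$ for $t\le t_a$. All blocks that start by time $t_a$ are thus idle, and $\|x(t)\|\le ae^{\Lambda t}$ on $[0,t_a]$. Using this bound before $t_a$ and (2) afterwards, we obtain
$$\|x(t)\|e^{\lambda t/2}\le Ce^{-\lambda t_a/2}=Ca^{\lambda/(2\Lambda+2\lambda)}=:g(a).$$
If $x(0)=0$, the state remains zero. ∎

*Proof of Theorem 3(a).* Let $S$ be the body of a mode-independent CLF. By (4) and compactness, $P_1,\dots,P_J$ can be taken to be constant inputs of unit duration, with no transmission, such that one of them has $I\le-s<0$ at each pair of $\mathcal N(S)$.

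Run the scheme with $\theta=\varepsilon^3$ fixed, sending only $j$. The derivation of (10) still applies, so for small $\varepsilon$ the gap increases across every active block. Across an idle block, it goes from more than $\varepsilon/2$ to more than $\varepsilon/2-O(\varepsilon^3)$. It is therefore positive at every sampling time, and Part 3 applies. The symbol $j$ depends only on the time and the sampled state. ∎

## V. Lower bounds

We first extract a body from any sequence of stabilizing control laws. We then construct unfavourable signals near its boundary.

### A. A body made of trajectories

A *history* of length $t$ is a pair $(x(0),\sigma|_{[0,t)})$ with $\|x(0)\|\le1$. Under a causal law, it determines $u|_{[0,t)}$ and $x(t)$.

**Lemma 4.** *Fix $T>1$ and $L>0$. For each $\nu\in\mathbb N$, consider a causal law and a family $\mathcal H_\nu$ of histories of length at most $T$, containing all histories of length $0$. Assume that $\|u\|\le L$ along these histories, and that $\|x(t)\|\le1/2$ for those of length $t\ge T-1$.*

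*After passing to a subsequence, there are a body $S$ and $\gamma>0$ with the following property. Let $(y,p)\in\mathcal N(S)$, let $h>0$ be sufficiently small, and then let $\nu$ be sufficiently large. There is a history $H\in\mathcal H_\nu$, of length $t<T-1$, all of whose extensions of length $t+h$ in $\mathcal H_\nu$ satisfy*
$$\int_t^{t+h}p^\top(A_\sigma y+B_\sigma u)\le-\gamma h. \tag{12}$$

*Proof.* Put $r(t)=\frac14e^{(\Lambda+1)(t-T)}$. Let $S_\nu$ be the closure of the union of the balls $B(x(t),r(t))$ over all histories in $\mathcal H_\nu$, where $t$ is the length of the history. These sets contain $B(0,1)$ and are uniformly bounded. A subsequence therefore converges in Hausdorff distance to a body $S\supseteq B(0,1)$.

First let $(y,p)$ be a proximal pair of $S$. Then $y\in\partial S$, so $\|y\|\ge1$. Let $h\le1/2$, and take $\nu$ so large that the Hausdorff distance from $S_\nu$ to $S$ is less than $h^2$. There are a history $H\in\mathcal H_\nu$, of some length $t$, and a vector $\|q\|\le1$ such that
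$$y'=x(t)+r(t)q\quad\text{satisfies}\quad\|y'-y\|<h^2.$$
Since $\|y'\|>3/4$, we have $t<T-1$.

Consider an extension of $H$ of length $t+h$ in $\mathcal H_\nu$. The constants below do not depend on $h$, $\nu$ or the extension. The point
$$z=x(t+h)+r(t)q+\big(r(t+h)-r(t)\big)p$$
belongs to $S_\nu$. It is within $h^2$ of $S$ and within $O(h)$ of $y$, so (3) gives $p^\top(z-y')\le O(h^2)$. Consequently,
$$p^\top\big(x(t+h)-x(t)\big)\le-(\Lambda+1)r(t)h+O(h^2).$$
On $[t,t+h]$ we have $\|x-y\|\le r(t)+O(h)$. The integral in (12) thus exceeds $p^\top(x(t+h)-x(t))$ by at most $\Lambda r(t)h+O(h^2)$. It is therefore at most $-r(t)h+O(h^2)$, and hence at most $-r(0)h/2$ for small $h$.

Any pair in $\mathcal N(S)$ can be approximated by a proximal pair so closely that the two integrands differ by at most $r(0)/4$ whenever $\|u\|\le L$. This proves the lemma with $\gamma=r(0)/4$. ∎

**Lemma 5.** *Let $W\subseteq\Delta$. If some body $S$, not necessarily convex, satisfies $Q(y,p)\cap W=\emptyset$ on $\mathcal N(S)$, then $W$ admits a CLF.*

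*Proof.* Let $(y,p)\in\mathcal N(\operatorname{conv}S)$ and $w\in Q(y,p)$. Write $y$ as a convex combination, with positive weights, of points $y_j\in S$. Each $y_j$ maximizes $z\mapsto p^\top z$ on $S$, so $(y_j,p)\in\mathcal N(S)$. At least one of them satisfies $p^\top A(w)y_j\ge0$. Then $w\in Q(y_j,p)$, and so $w\notin W$. ∎

### B. Signals that respect a budget

The failure of (5) controls only a weighted sum of displacement and switches. The next lemma controls both quantities separately.

**Lemma 6.** *Suppose that $\pi(y,p)>\rho>0$, and let $h,L,\alpha,\chi>0$. The following holds for all sufficiently large $D$. For every protocol of duration $h$ that has inputs bounded by $L$ and sends at most $\chi D$ bits, there is a signal with*
$$I>-\alpha\qquad\text{and}\qquad\rho n\le b+D.$$

*Proof.* Let $M$ bound $|\ell_i(u)|$ for $i\in\Sigma$ and $\|u\|\le L$. Choose $a>0$ with $e^{a\alpha}>2\chi+2$, and an integer $m\ge\max\{1,(aMh)^2e^{aMh}\}$. Let $D\ge4m(\rho+1)$ and put
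$$\psi(X)=\tfrac D2e^{-aX}.$$

Divide $[0,h)$ into $m$ equal intervals, on which we construct the signal successively. Suppose that it has been fixed on the first $k$ intervals, with accumulated displacement $X_k$, where $X_0=0$. The operation of the protocol on the next interval is itself a protocol. Stretched by $-\psi'(X_k)>0$, it does not have price $\rho$. We can therefore choose the signal on that interval so that its displacement $I_k$, bits $b_k$ and interior switches $n_k$ satisfy
$$-\psi'(X_k)I_k+b_k-\rho n_k\ge-1.$$
We have $|I_k|\le Mh/m$ and $|X_k|\le Mh$. Taylor's formula gives
$$\psi(X_{k+1})-\psi(X_k)\le\psi'(X_k)I_k+\frac D{4m}\le b_k-\rho n_k+1+\frac D{4m}.$$
The junctions add at most $m$ switches. Summing over $k$, we get
$$\psi(I)\le\tfrac D2+b-\rho n+m(\rho+1)+\tfrac D4\le b-\rho n+D.$$
Since $\psi>0$, this gives $\rho n\le b+D$. It also gives $\psi(I)\le(\chi+1)D<\psi(-\alpha)$, so $I>-\alpha$. ∎

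### C. Proof of Theorem 1(b)

Let $\rho'>\rho>\liminf_{\tau\to0}\tau R(\mathcal A_\tau;C,\lambda)$. It suffices to prove $\rho^*\le\rho'$.

There are $\tau=\tau_\nu\to0$ and coder–controllers that satisfy (2) and $b(t)\le\rho(t+1)/\tau$ on $\mathcal A_\tau$. Put $L=C$, choose $T>1$ with $Ce^{-\lambda(T-1)}\le1/2$, and define $\xi>0$ by $\rho/\rho'=1-2\xi$. Let $\mathcal H_\nu$ consist of the histories of signals in $\mathcal A_\tau$, of length $t\le T$, such that
$$N_\sigma(t)\le b(t)/\rho'+\xi t/\tau. \tag{13}$$
Lemma 4 provides $S$ and $\gamma$. We claim that $\pi\le\rho'$ on $\mathcal N(S)$.

Suppose instead that $\pi(y,p)>\rho'$ at some pair. Fix a sufficiently small $h\le\xi$. For large $\nu$, let $H$, of length $t$, be given by Lemma 4.

Define a protocol by running the coder–controller on $[t,t+h)$ after $H$, with two modifications. Input values of norm greater than $L$ are replaced by zero. Also, if a symbol would bring the number of bits sent since time $0$ above $\rho(t+h+1)/\tau$, the protocol withholds it, sends nothing further, and applies zero input. Let $b$ denote the number of bits sent by this protocol.

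Put $D=\rho'(\xi h/\tau-1)$. Then $D\to\infty$ and, for large $\nu$, we have $b\le\chi D$ with $\chi=2(T+1)/(\xi h)$. Lemma 6 gives a signal on $[t,t+h)$ with
$$I>-\gamma h,\qquad n+1\le b/\rho'+\xi h/\tau.$$
Append this signal to $H$ and keep the mode constant afterwards. By (13), the total number of switches is at most
$$\frac{b(t)+b}{\rho'}+\frac{\xi(t+h)}\tau\ \le\ \frac{(1-\xi)(t+h+1)}\tau\ \le\ \frac{t+1}\tau. \tag{14}$$
The resulting signal thus belongs to $\mathcal A_\tau$, so neither modification was triggered. The first expression in (14) then shows that (13) holds at time $t+h$. The extension belongs to $\mathcal H_\nu$ and violates (12), a contradiction. Hence $\rho^*\le\rho'$. ∎

### D. Proof of Theorem 3(b)

*Item 1.* Suppose that the lower limit is zero, and choose $T$ and $L$ as above. There are $\tau=\tau_\nu\to0$ and coder–controllers that satisfy (2) on $\mathcal D_\tau$ and send at most $\bar b_\nu$ bits before time $T$, with $\tau_\nu\bar b_\nu\to0$. Apply Lemma 4 to all histories of signals in $\mathcal D_\tau$ of length at most $T$.

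Suppose that $w\in Q(y,p)$ for some $(y,p)\in\mathcal N(S)$. Take $h$, and then $H$ of length $t$, as in Lemma 4. Divide $[t,t+h)$ into cells of length $\tau$, the last one possibly shorter. On the first cell, keep the last mode of $H$, or any mode if $t=0$. On each later cell, draw the mode independently from $w$. All these extensions belong to $\mathcal H_\nu$.

Whether a cell contains a transmission is determined by the symbols sent before that cell. If it contains none, those symbols also determine the input on it. A cell without a transmission, other than the first, thus contributes to the integral in (12) a conditional expectation
$$\int p^\top\big(A(w)y+B(w)u\big)\ge0.$$
There are at most $\bar b_\nu+1$ other cells, and each contributes $O(\tau)$. The expected integral is therefore at least $-O(\tau_\nu(\bar b_\nu+1))$, which tends to zero. This contradicts (12).

Hence $Q=\emptyset$ on $\mathcal N(S)$. Lemma 5 then gives a mode-independent CLF, contrary to the hypothesis.

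*Item 2.* Suppose that such a coder–controller exists. Choose $T>1$ with $\|x(t)\|\le1/4$ for all $t\ge T-1$. Since $b(T)$ is bounded, only finitely many input functions occur on $[0,T)$, and each is integrable.

Replace each input $u$ by $u\mathbf 1_{\{\|u\|\le L\}}$, leaving the map from $(x(0),\sigma)$ to the symbols unchanged. For large $L$, this changes the state on $[0,T]$ by at most $1/4$, uniformly in $x(0)$ and $\sigma$. The hypotheses of Lemma 4 now hold. The argument for item 1 applies to this single coder–controller and any sequence $\tau_\nu\to0$. ∎

## VI. Evaluation of the price

For $w\in\Delta$, define
$$\kappa(w)=\max_{F\subseteq\Sigma}2w(F)\big(1-w(F)\big).$$
We always have $\kappa(w)\le1/2$. If $w\in\Delta_\eta$ with $\eta\le1/2$, then $\kappa(w)\le2\eta(1-\eta)$.

**Lemma 7.** *Fix $(y,p)$, and write $Q=Q(y,p)$ and $\pi=\pi(y,p)$.*

*(a) If $Q=\emptyset$, then $\pi=0$.*

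*(b) If $w\in Q$, then $\pi\ge1/\kappa(w)$.*

*(c) If $Q\cap\Delta_\eta=\emptyset$ with $0<\eta\le1$, then $\pi\le1/\eta+\log_2(N-1)$.*

*(d) If $N=2$ and $Q$ is nonempty and contains no vertex of $\Delta$, then $Q$ is a single point $w$, and $\pi=1/(2w_1w_2)$.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 7(a).

For (b), let $\rho>\rho^*$ and choose a body $S$ with $\pi<\rho$ on $\mathcal N(S)$. By Lemmas 7(b) and 5, the set $\{w:\kappa(w)\le1/\rho\}$ admits a CLF. This set cannot be all of $\Delta$, so $\rho>2$. It contains $\Delta_\eta$, where $\eta\in(0,1/2)$ solves $2\eta(1-\eta)=1/\rho$. Thus $\eta\le\bar\eta$, which proves the lower bound.

The upper bound follows from Lemma 7(c) by letting $\eta\uparrow\eta^*$.

If $N=2$, then $\Delta_{1/2}=\Delta$, so $\eta^*\le1/2$. For $0<\eta<\eta^*$, apply Lemma 7(a) and (d) to the body of a CLF for $\Delta_\eta$. This gives $\rho^*\le1/(2\eta(1-\eta))$, and letting $\eta\uparrow\eta^*$ gives the formula. If $\eta^*=0$, the lower bound already shows that $\rho^*=\infty$.

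For (c), if $\rho^*<\infty$, Theorem 1(a) provides a causal law. Given any such law, apply Lemma 4 to it, using all histories of length at most $T$. Extending $H$ by a constant mode shows that $Q(y,p)$ contains no vertex of $\Delta$. Lemma 5 then gives a common CLF.

Finally, for the body $S$ of a common CLF, the union of the sets $Q(y,p)$ over $\mathcal N(S)$ is compact and contains no vertex. Hence $\eta^*>0$, and $\rho^*<\infty$ by (a) and (b). ∎

## VII. Examples

**Example 1 (scalar systems).** Let $d=c=1$, $N=2$ and $B_1>0>B_2$. The only mixture with $B(w)=0$ is $w=(|B_2|,B_1)/(B_1+|B_2|)$. If $A(w)<0$, then $\rho^*=0$.

Otherwise, $Q=\{w\}$ at the pair $(\max S,1)$ of every body $S$, and at both pairs of $[-1,1]$. Lemma 7(d) gives
$$\rho^*=\frac{(B_1+|B_2|)^2}{2B_1|B_2|}.$$
The system $\dot x=\pm u$ of [1] has $\rho^*=2$, and every value in $[2,\infty)$ occurs.

**Example 2 (the planar system of [1]).** Let
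$$A_1=\begin{bmatrix}0.1&-1\\1.5&0.1\end{bmatrix},\quad A_2=\begin{bmatrix}-0.5&2\\-1.5&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$
The rate used in [1] grows from $145$ to $523$ bits/s when the average dwell time drops from $1$ to $0.25$ s.

With $u=-(x_1+x_2)/2$, the symmetric parts of the two closed-loop matrices have eigenvalues $\{-0.15,-0.65\}$ and $\{-0.5,-0.5\}$. The Euclidean norm is therefore a mode-independent CLF. By Theorem 3(a), one finite rate suffices for all signals.

**Example 3 (many modes).** Take $w\in\Delta$ with positive entries. Let $d=1$, $c=N-1$ and $A_i=0$, and define
$$B_iu=u_i/w_i\quad(i<N),\qquad B_Nu=-(u_1+\dots+u_{N-1})/w_N.$$
Then $w$ is the only mixture that cancels the input, so $\rho^*\ge1/\kappa(w)$ by Lemma 7(b).

Let $F$ attain the maximum in $\kappa(w)$. The vectors $(B_iu)_{i\in\Sigma}$ fill the hyperplane $w^\perp$. Hence some $\bar u$ satisfies $B_i\bar u=1/w(F)$ for $i\in F$, and $B_i\bar u=-1/(1-w(F))$ for $i\notin F$. Restricting the input to multiples of $\bar u$ gives a two-mode system as in Example 1, each switch of which is a switch of the original system. Therefore
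$$\rho^*=1/\kappa(w).$$
In particular, $\rho^*=2$ if and only if some set of modes has weight $1/2$. For rational $w$, this is the NP-complete partition problem [8]. Computing $\rho^*$ exactly is thus NP-hard when $N$ is part of the input, even for $d=1$.

## VIII. Conclusions

Under a fixed exponential bound on the state and the input, the information cost of unknown switching is the number $\rho^*$ of bits per switch given by (6). Systems with a mode-independent CLF can be stabilized at a rate independent of the switching. All other systems need at least two bits per switch, and none of them can be uniformly stabilized at a finite rate under arbitrary switching.

Three questions remain open. We approach $\rho^*$ with an adaptive schedule, and a schedule fixed in advance may have a larger constant. For a known absolute dwell time, we have shown that the order $1/\tau$ is necessary but have not found the constant. Finally, our quantitative lower bounds keep $(C,\lambda)$ fixed and bound $b(t)$ at all times. They do not cover input bounds that grow as $\tau\to0$, or rates that are constrained only as $t\to\infty$.

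## Appendix

### A. Proof of Lemma 7(a) and (b)

If $Q=\emptyset$, then (4) gives an input with $\ell_i(u)<0$ for all $i$. Applying it for one time unit is a protocol of price $0$. This proves (a).

For (b), we first show that every partition of $\Sigma$ into $m\ge2$ possibly empty sets $F_e$ satisfies
$$1-\sum_ew(F_e)^2\le\kappa(w)\log_2m. \tag{15}$$
The left-hand side is the probability that two independent draws from $w$ fall in different sets. Group the sets uniformly at random into two families of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Two given sets are separated with probability $s_m$, where $s_2=1$, $s_3=2/3$, and $s_m>1/2$ for all $m$. For each grouping, the two draws are separated with probability at most $\kappa(w)$. The left-hand side of (15) is thus at most $\kappa(w)/s_m$, and $1/s_m\le\log_2m$.

Now let $w\in Q$ and consider a protocol of price $\rho$. Choose $\epsilon>0$ smaller than the time from any transmission to the next one or to the stopping time. We construct a random signal that can switch only at time $\epsilon$ after a transmission. Outside these waiting intervals, its mode will have law $w$ conditionally on the symbols sent so far.

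Draw $\sigma(0)$ from $w$. Condition on the symbols preceding some transmission, whose alphabet has size $m$. Let $P(e|i)$ be the conditional probability of the symbol $e$ given that the current mode is $i$, and let $P(e)=\sum_iw_iP(e|i)$. Given $e$, the mode has law
$$q_e(i)=w_iP(e|i)/P(e).$$
After waiting $\epsilon$, move the mode from law $q_e$ to law $w$ by a maximal coupling. This changes the mode with probability $\frac12\|q_e-w\|_1$. The probability that this transmission triggers a switch is therefore
$$\frac12\sum_{e,i}w_i\,\big|P(e|i)-P(e)\big|.$$
This expression is convex in the stochastic matrix $P(\cdot|\cdot)$. Its maximum is attained at a zero–one matrix, where it equals the left-hand side of (15) for some partition. Summing over the transmissions gives
$$\mathbb E\,n\le\kappa(w)\,\mathbb E\,b.$$

Conditionally on the symbols sent so far, the input up to the next transmission or the stopping time is deterministic. Outside the waiting intervals, the conditional expectation of $\ell_\sigma(u)$ is $p^\top A(w)y\ge0$. Thus $\mathbb E\,I\ge-O(\epsilon)$.

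Taking expectations in (5), with $\epsilon$ small enough, gives $(1-\rho\kappa(w))\,\mathbb E\,b<0$. Hence $\rho\kappa(w)>1$. ∎

### B. Proof of Lemma 7(c) and (d)

Suppose that $\eta_1,\dots,\eta_N\in(0,1]$ are such that $Q$ is disjoint from $\{w\in\Delta:w_i\ge1-\eta_i\}$ for each $i$. By (4), there are inputs $u_i$ with
$$\ell_i(u_i)<0,\qquad(1-\eta_i)\ell_i(u_i)+\eta_i\ell_j(u_i)<0\quad\forall j\in\Sigma.$$
Fix $s>0$ and put $\delta_i=(1+s)/|\ell_i(u_i)|$. Then
$$\delta_i\ell_i(u_i)=-(1+s),\qquad\delta_i\ell_j(u_i)\le(1+s)(1/\eta_i-1)\quad\forall j\in\Sigma.$$

The protocol sends $\sigma(0)$ and then performs $m$ rounds. A round that starts in mode $i$ applies $u_i$ for a time $\delta_i$. At its end, unless it is the last round, one bit tells whether the current mode is $i$.

If the mode differs from $i$ and $N>2$, a further symbol of $\log_2(N-1)$ bits names it. This symbol is sent shortly after the next round has begun, and the input is zero until then. We take this delay so short that it changes $I$ by at most $s$. Both this error and the extra symbol are charged to the round in which the switch occurred.

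A round without a switch contributes at most $-s$ to $I+b$. A round that starts in mode $i$ and contains a switch contributes at most
$$(1+s)(1/\eta_i-1)+1+\log_2(N-1)+s=c_i-s,$$
where $c_i=(1+s)/\eta_i+\log_2(N-1)+s$. A switch at the junction of two rounds is counted in the earlier one. The first switch of such a round leaves mode $i$. If $n_i$ is the number of switches that leave mode $i$, it follows that
$$I+b\le\log_2N-ms+\sum_ic_in_i. \tag{16}$$
For large $m$, the protocol has price $\max_ic_i$. Taking $\eta_i=\eta$ and letting $s\to0$ proves (c).

Now let $N=2$, with $Q$ as in (d). If $Q$ had two points, then $B_1^\top p=B_2^\top p=0$. The set $Q$ would be a nonempty intersection of $\Delta$ with a half-space, so it would contain a vertex. Hence $Q=\{w\}$ with $w_1,w_2>0$, and we may take any positive $\eta_1<w_2$ and $\eta_2<w_1$.

Switches alternate between the two modes, so
$$c_1n_1+c_2n_2\le\tfrac12(c_1+c_2)\,n+\max\{c_1,c_2\}.$$
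By (16), the protocol has price $(c_1+c_2)/2$ for large $m$. Letting $s\to0$, $\eta_1\uparrow w_2$ and $\eta_2\uparrow w_1$ gives
$$\pi\le\frac12\Big(\frac1{w_1}+\frac1{w_2}\Big)=\frac1{2w_1w_2}.$$
Part (b) gives the reverse inequality. ∎
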